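# The Price of Divide and Conquer for Matrix Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable matrix mechanisms, including the QuerySmasher mechanism of He et al., answer a workload from independent Gaussian measurements of low-dimensional marginals. We ask how much sum squared error this design gives up against the best unrestricted Gaussian matrix mechanism. For queries on $\ell$ attributes, we determine the worst-case ratio over all workloads and domain sizes up to a factor $O(\ell)$.

For each $\ell\ge2$, we construct counting workloads on $k$ attributes where measuring marginals of up to $k^{\delta}$ attributes loses a factor of at least $9^\ell/(80\ell)$. Here $k$ is large, while $\delta>0$ and the domain size depend only on $\ell$. The bound allows arbitrary strategy queries on those marginals, exact privacy accounting, any unbiased linear reconstruction, and unlimited planning time.

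Conversely, the residual decomposition used by QuerySmasher loses at most a factor $9^\ell$ if its pieces are optimized under their joint privacy cost. We make no efficiency claim for that optimization. For workloads of individual cells of $\ell$-way marginals, the worst-case ratio lies between $4^{\ell-1}$ and $4^\ell$.

## 1 Introduction

Published statistics usually concern a few attributes at a time, even when the confidential records have many. A matrix mechanism [11] releases such statistics under differential privacy by perturbing a set of strategy queries and taking linear combinations of the results. The best strategy solves a semidefinite program whose size is exponential in the number of attributes.

ResidualPlanner (RP) [17], ResidualPlanner+ (RP+) [18], Weighted Fourier Factorizations (WFF) [9], and QuerySmasher [7] avoid this program. Each takes independent noisy measurements of small marginals. For complete marginals and circular product queries, this restriction costs nothing [17, 9].

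He et al. [7] prove that QuerySmasher, with optimal subworkload solvers, is best among mechanisms with two properties. They *respect residual spaces*, and they are *splittable*, meaning that the privacy costs of their pieces are added up. This leaves room for better divide-and-conquer designs. One could change the decomposition, merge subworkloads, let pieces overlap, or account for privacy jointly. If every query involves two attributes, one might expect pieces with a few hundred attributes to be nearly optimal.

We show that this expectation is false. In the worst case, dividing has a price that is exponential in the query dimension, and even polynomially many attributes per piece do not lower the base of the exponential. Say that a mechanism has *width* $t$ if it consists of independent Gaussian measurements, each of a marginal on at most $t$ attributes. Our contributions are as follows.

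- **A lower bound for every width up to $k^\delta$.** For each $\ell\ge 2$, there are $\ell$-way counting workloads on which such mechanisms lose a factor $9^\ell/(80\ell)$. The number of attributes $k$ is large, and the domain size and $\delta$ depend only on $\ell$. The bound survives if the mechanism also gets $\delta|W|$ unrestricted strategy queries, where $|W|$ is the workload size (Theorem 1 and Corollary 1).
- **An upper bound with the same base.** Every Gaussian matrix mechanism can be made to respect residual spaces without raising its privacy cost. The variance of each $\ell$-way query grows by at most $9^\ell$, and this constant is exact (Theorem 2). The resulting mechanism need not be splittable.
- **Bounds within a factor of 4 for cells of marginals.** RP is exactly optimal for complete marginals. When only some cells are requested, the worst-case price lies between $4^{\ell-1}$ and $4^\ell$. For large $\ell$ it is exponential even on binary attributes (Corollary 1 and Proposition 1).

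Thus the residual decomposition is, in the worst case, within $O(\ell)$ of the best way to divide into small pieces. Our examples have very large parameters. They limit what can be guaranteed for all workloads and do not predict errors on the benchmarks of [7].

Sections 2 and 3 give notation and background, and Section 4 covers related work. Section 5 outlines the lower bound, which Section 6 develops. Section 7 proves the upper bounds, and Section 8 concludes. The longer proofs are in the appendix.

## 2 Notation

**Data.** A record is a point $x\in\mathcal X=[d_1]\times\dots\times[d_k]$, where each $d_i\ge2$. Two datasets are neighbors if one is obtained from the other by adding a record.

**Linear queries.** A query is a function $q:\mathcal X\to\mathbb R$, and its answer is the sum of $q$ over the records. It is *$t$-way* if it depends on at most $t$ attributes. It is a *counting query* if its values lie in $\{0,1\}$.

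Given a pattern of values for some attributes, the corresponding *cell* counts the records that match all of them. The *odd-match query* counts the records that match an odd number of them.

A workload $W$ is a finite list of queries, and $w(x)=(q(x))_{q\in W}$. Weights can be absorbed by rescaling queries.

**Residual spaces.** Let $E_i$ average a function uniformly over attribute $i$. For $S\subseteq[k]$, put
$$q_{\Rightarrow S}=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,q .$$
The range of this projection is $\mathrm{Resid}_S$. We have $q=\sum_S q_{\Rightarrow S}$, and $q_{\Rightarrow S}=0$ unless $q$ depends on every attribute in $S$. These are the subqueries of [7], also known as the Efron–Stein components [14].

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$.

## 3 Background

**Matrix mechanisms.** A mechanism is given by strategy queries $\phi=(g_1,g_2,\dots)$, finite in number, and a matrix $L$ with $w(x)=L\phi(x)$ for all $x$. It adds independent $N(0,1)$ noise to each strategy answer and multiplies by $L$.

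If $L_q$ is the row of $L$ for $q$, the answer to $q$ is unbiased and has variance $\|L_q\|^2$. The *error* is $\|L\|_F^2$, and the *privacy cost* is
$$\beta=\max_x\|\phi(x)\|^2 .$$
The mechanism satisfies $\sqrt\beta$-Gaussian differential privacy [5, 19]. We write $\mathrm{OPT}(W)$ for the infimum of the error at privacy cost at most 1.

**Definition 1.** A mechanism has *width $t$* if all its strategy queries are $t$-way. It *respects residual spaces* if each strategy query belongs to some $\mathrm{Resid}_S$. The corresponding optimal errors at privacy cost at most 1 are $\mathrm{OPT}_t(W)$ and $\mathrm{OPT}_{\rm res}(W)$.

Correlated noise within one marginal is covered. A measurement $B\vec x_S+N(0,\Sigma)$ of a marginal $\vec x_S$ is equivalent to $\Sigma^{-1/2}B\vec x_S+N(0,I)$. Independence between different measurements is the essential restriction.

On an $\ell$-way workload, a mechanism that respects residual spaces can discard every $\mathrm{Resid}_S$ with $|S|>\ell$. Hence, for $t\ge\ell$,
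$$\mathrm{OPT}\le\mathrm{OPT}_t\le\mathrm{OPT}_\ell\le\mathrm{OPT}_{\rm res}\le\text{the error of QuerySmasher}.$$

## 4 Related Work

The closest result is the dominance theorem of He et al. [7], which compares mechanisms within the splittable, residual-respecting class. Comparisons with unrestricted mechanisms are known for structured workloads. These give exact optimality for marginals [17] and circular product queries [9], and optimality up to lower-order terms for prefix-marginal queries [9]. We know of no earlier separation of $\mathrm{OPT}_t$ from $\mathrm{OPT}$ that persists as $t$ grows with $\ell$ fixed.

The singular value bound [10] and its dual refinements [6, 13] apply to all matrix mechanisms, so they cannot provide such a separation. Lemma 2 adapts their Cauchy–Schwarz argument to bounded width. Treating a subspace and its complement with different noise levels, as in Lemma 1, follows Nikolov, Talwar, and Zhang [12].

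Width is analogous to the factor width of a matrix [2]. Blekherman et al. [1] and Song and Parrilo [16] study how well small blocks approximate the positive semidefinite cone. Our setting has the extra requirement that the hard instance itself consist of $\ell$-way queries.

The construction borrows three ideas from other areas:

- replicated secret sharing [8];
- comparison of tuples on a large random overlap, from direct product testing [4];
- consistent local distributions obtained by rounding locally defined Gaussians, from integrality gaps for the Sherali–Adams and related hierarchies [3, 15].

## 5 Overview of the Lower Bound

This section gives intuition only. We want a workload whose vectors $w(x)$ all lie near a low-dimensional subspace, in a way that no small marginal can exploit.

1. **Attributes describe a hidden coloring.** Each attribute reports the colors of a tuple of points in a large Boolean cube. A *test* examines $\ell$ attributes whose tuples nearly overlap. A record need not come from an actual coloring.
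2. **Low-degree terms are cheap.** Any $j+1$ attributes of a test cover all its points, but any $j$ of them miss one. There are far fewer $j$-tuples of attributes than tests. So terms involving at most $j$ attributes, with slowly varying coefficients, lie near a small subspace.
3. **The remainder is small.** For every record, the rest of $w(x)$ has squared norm at most about $4\ell/(j+1)$ per test. An unrestricted mechanism pays essentially only for this remainder.
4. **Small marginals cannot use the subspace.** For a suitable random coloring, different tests look uncorrelated to any small set of attributes. A mechanism of small width must pay separately for the terms of degree above $j$ in each test.

Let $\xi_i$ indicate a match on the $i$th attribute. An odd-match query is an affine function of $\prod_i(1-2\xi_i)$. The terms of this product of degree above $j$, and their value at a full match, are
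$$h(\xi)=\sum_{B\subseteq[\ell],\,|B|>j}(-2)^{|B|}\xi^B,\qquad H_j=h(1,\dots,1)=\sum_{i>j}\binom{\ell}{i}(-2)^i,$$
where $\xi^B=\prod_{i\in B}\xi_i$. The full product has absolute value 1. Yet $|H_j|=\Omega(3^\ell/\sqrt\ell)$ for some $j$ near $2\ell/3$. Dividing the workload destroys this cancellation.

## 6 The Hard Workload

**Theorem 1.** *Let $1\le j<\ell$ and $0<\varepsilon<1$. There are $d$ and $\delta>0$, depending only on $\ell,j,\varepsilon$, with the following property. For infinitely many $k$, there is an unweighted workload $W$ of $\ell$-way odd-match queries on $k$ attributes of domain size $d$ for which*
$$\text{error}\ \ge\ (1-\varepsilon)\,\frac{j+1}{4\ell}\,H_j^2\cdot\mathrm{OPT}(W).$$
*This holds for every matrix mechanism of privacy cost at most 1 in which all but at most $\delta|W|$ strategy queries are $k^\delta$-way. If $j=\ell-1$, the same statement holds with cells in place of odd-match queries.*

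Write $H=H_j$, and assume $H\neq0$, since otherwise there is nothing to prove. Put $\tau=\varepsilon/11$ and $\Phi=4\ell/(j+1)$.

We rescale all queries by a common constant, which does not affect the ratio. Each query becomes $F(\xi)$, where
$$F(\xi)=\prod_i(1-2\xi_i)-1\ \ \text{(odd matches)},\qquad F(\xi)=(-2)^\ell\prod_i\xi_i\ \ \text{(cells)}.$$
In both cases $|F|\le2^\ell$. Also, $F$ differs from each of $h$ and $\prod_i(1-2\xi_i)$ by a polynomial of degree at most $j$.

### 6.1 The Overall Construction

Constants are chosen in the order of Table 1. Asymptotic notation refers to an even integer $K\to\infty$, with these constants fixed.

**Table 1: Constants of the construction.**

| Symbol | Role | Choice |
|---|---|---|
| $s_0$ | number of core slots | large (Appendix A.1, Step 1) |
| $b$ | number of colors | a power of two, at least $N/\tau$ |
| $c$ | separation radius | small (below) |
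| $\gamma$ | degree cutoff | small (Appendix A.1, Step 2) |
| $D$ | number of perturbation steps | large (Appendix A.1, Step 2) |
| $\rho$ | Gaussian correlation | close to 1 (Appendix A.2, Step 3) |
| $\delta$ | width exponent | small (Appendix A.2 and Section 6.4) |

**Slots.** The set $U$ consists of $s_0$ *core slots* and one *share slot* for each $J\subseteq[\ell]$ with $|J|=j$. Put $M=\binom\ell j$ and $N=|U|=s_0+M$. Position $i\in[\ell]$ holds the set $U_i$ consisting of the core and all shares $J$ with $i\notin J$. Thus:

- **(S1)** Any $j+1$ positions together hold every slot.
- **(S2)** No position in $J$ holds the share $J$.

All the $U_i$ have the same size $s$, and $s\le N-1$.

**Attributes.** Let $\Omega=\{0,1\}^K$ with the Hamming distance, and let $n=2^K$. We call elements of $\Omega$ *points*. There is an attribute $(i,v)$ for every $i\in[\ell]$ and $v\in\Omega^s$, and its domain is $[b]^s$. So $k=\ell n^s$ and $d=b^s$.

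**Tests.** We view tuples as functions on their index sets. A random test $e=(\theta,\pi,v)$ is drawn as follows, using fresh randomness for each choice.

1. Choose uniform *base points* $\theta:U\to\Omega$.
2. For each $i$, choose a uniform bijection $\pi_i:[s]\to U_i$.
3. For each $i$, start from the $sK$-bit string $\theta\circ\pi_i$. Resample a uniformly chosen bit, $D$ times in succession, to obtain $v_i\in\Omega^s$.

For every pattern $a:U\to[b]$, the test supplies the query
$$q_{e,a}(x)=F(\xi),\qquad \xi_i=\mathbf 1\big[x_{(i,v_i)}=a\circ\pi_i\big].$$

**The workload.** Draw $m=n^{N-1/2}$ independent tests. Choose $c>0$ so that a ball of radius $2cK$ contains at most $n^{1/(4N)}$ points. Keep a test $e$ if both of the following hold.

- **(K1)** Its base points are pairwise more than $2cK$ apart.
- **(K2)** For each other sampled test $e'$, some base point of $e$ is more than $2cK$ from all base points of $e'$.

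The workload $W$ consists of all queries supplied by kept tests. A test fails (K1) with probability $o(1)$. It fails (K2) with probability at most $m(Nn^{1/(4N)-1})^N=N^Nn^{-1/4}$. By Markov's inequality, with probability $1-o(1)$,
$$|W|=(1-o(1))\,m\,b^N.\tag{1}$$

**Example 1.** For $\ell=2$ and $j=1$, each of the two attributes reports colors for the core and for one point of its own. The cell workload asks for the cells of their joint marginal in which the two reports of the core agree.

### 6.2 An Accurate Unrestricted Mechanism

**Lemma 1.** *For suitable $s_0$ and $D$, with probability $1-o(1)$,*
$$\mathrm{OPT}(W)\le(1+3\tau)\,\Phi\,m^2b^N .$$

*Proof sketch* (full proof in Appendix A.1). Fix any record. Given $(\theta,\pi)$, the $\ell$ attribute values in a test are independent. Expand each query around their conditional means.

The terms of degree above $j$ have total second moment at most about $\Phi$. The reason is that the attributes cannot distinguish core slots from their common share slots, so reports that agree on the core almost always agree on those shares too. The other terms lie close to a fixed space of dimension $o(m)$. We measure that space and its complement separately. ∎

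### 6.3 A Certificate Against Small Width

Let $\mathcal F_t$ be the linear span of the $t$-way queries, and suppose $W\subseteq\mathcal F_t$.

**Definition 2.** A *$(t,\lambda)$-certificate* consists of a distribution $P$ on records and linear functionals $(Y_q)_{q\in W}$ on $\mathcal F_t$ such that
$$\sum_{q\in W}Y_q(g)^2\le\lambda^2\,\mathbb E_P[g^2]\quad\text{for every $t$-way query }g.\tag{2}$$
Its matrix is $G[q',q]=Y_q(q')$.

Inequality (2) is not required for sums of $t$-way queries. This allows a certificate to prove a bound larger than $\mathrm{OPT}(W)$.

**Lemma 2.** *Suppose $W$ has a $(t,\lambda)$-certificate. If a mechanism has privacy cost at most 1, and at most $p$ of its strategy queries are not $t$-way, then*
$$\lambda\|L\|_F\ge|\operatorname{tr}G|-p\|G\|.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the columns of $L$ that belong to the exceptional strategy queries. Then $(\Pi w)_q=\sum_r(\Pi L)[q,r]\,g_r$, where the sum involves only $t$-way queries. Apply $Y_q$ and sum over $q$. Cauchy–Schwarz and (2) give
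$$|\operatorname{tr}(\Pi G)|=\Big|\sum_{q,r}(\Pi L)[q,r]\,Y_q(g_r)\Big|\le\lambda\|L\|_F\Big(\mathbb E_P\sum_rg_r^2\Big)^{1/2}\le\lambda\|L\|_F .$$
Since $I-\Pi$ has rank at most $p$, we also have $|\operatorname{tr}((I-\Pi)G)|\le p\|G\|$. ∎

**Lemma 3.** *For all sufficiently small $\delta>0$ and $t=\lfloor k^\delta\rfloor$, the workload $W$ has a $(t,1+o(1))$-certificate with*
$$\|G\|\le2^\ell b^{3N/2}\qquad\text{and}\qquad G[q,q]/H\ge(1-2\tau)\,b^{-N/2}\quad\text{for all }q\in W.$$

*Proof sketch* (full proof in Appendix A.2). Color $\Omega$ by quantizing a Gaussian field whose correlations decay exponentially with distance. This defines $P$. To define $Y_q$, set all correlations beyond distance $cK$ to zero.

On a small set of points, the modified matrix is still a covariance matrix and is extremely close to the original. It makes all but polynomially many (in $t$) terms of (2) vanish exactly. Bessel's inequality bounds the others. ∎

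### 6.4 Assembling the Lower Bound

*Proof of Theorem 1.* For large even $K$, fix a sample that satisfies (1) and Lemma 1. Take $\delta$ small enough for Lemma 3, and so that $\delta\,2^\ell b^{3N/2}\le\tau|H|b^{-N/2}$. Lemma 2 with $p=\delta|W|$ gives
$$\|L\|_F\ge(1-o(1))(1-3\tau)\,|W|\,|H|\,b^{-N/2}\ge(1-4\tau)\,|H|\,m\,b^{N/2}.$$
By Lemma 1,
$$\frac{\|L\|_F^2}{\mathrm{OPT}(W)}\ge\frac{(1-4\tau)^2}{1+3\tau}\cdot\frac{H^2}{\Phi}\ge(1-\varepsilon)\frac{H^2}{\Phi}.\qquad∎$$

**Corollary 1.**

*(a) For every $\ell\ge2$, some choice of $j$ and $\varepsilon$ makes the ratio in Theorem 1 at least $9^\ell/(80\ell)$.*

*(b) For cells, the ratio in Theorem 1 is $(1-\varepsilon)4^{\ell-1}$.*

*(c) There are absolute constants $C,\delta>0$ with the following property. For every $\ell\ge C$ and infinitely many $k$, some workload $W$ of $\ell$-way cells on $k$ binary attributes has*
$$\mathrm{OPT}_{k^\delta}(W)\ge3^{\lfloor\ell/C\rfloor}\,\mathrm{OPT}(W).$$

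The proof is in Appendix A.3. By part (b), even for cells of two-way marginals, no fixed width guarantees a ratio below 4.

## 7 Accuracy of the Residual Decomposition

We now show that the base 9 is correct, and that the decomposition of [7] attains it.

**Theorem 2.** *For every matrix mechanism there is one that respects residual spaces, has no larger privacy cost, and multiplies the variance of each $\ell$-way workload query by at most $9^\ell$. Moreover, over all $\ell$-way workloads and all domain sizes,*
$$\sup_W\ \mathrm{OPT}_{\rm res}(W)/\mathrm{OPT}(W)=9^\ell.$$

*Proof.* We process one attribute at a time. After stage $i$, we have a vector-valued block $\phi_S$ and reconstruction vectors $L_{q,S}$ for each $S\subseteq[i]$. With $\Pi_S=\prod_{r\in S}(I-E_r)\prod_{r\in[i]\setminus S}E_r$, they satisfy
$$\Pi_S\phi_S=\phi_S,\qquad \Pi_Sq=\langle L_{q,S},\phi_S\rangle.\tag{3}$$
Stage 0 is the given mechanism. After stage $k$, condition (3) says that the mechanism answers $W$ and respects residual spaces.

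**Step 1: splitting a block.** At stage $i$, consider a block $\phi=\phi_S$ from the previous stage. Let $u=\phi-E_i\phi$, and let $Q$ be the orthogonal projection onto the span of $\{u(x):x\in\mathcal X\}$. Write
$$\phi=\alpha+\bar\phi+u,\qquad\alpha=(I-Q)E_i\phi,\qquad\bar\phi=QE_i\phi .$$
Replace the block and its reconstruction vectors by
$$\phi'_S=\alpha+\bar\phi/\sqrt3,\qquad L'_{q,S}=(I-Q)L_{q,S}+\sqrt3\,QL_{q,S},$$
$$\phi'_{S\cup\{i\}}=u/\sqrt6,\qquad L'_{q,S\cup\{i\}}=\sqrt6\,QL_{q,S}.$$
The two new inner products are $E_i\Pi_Sq$ and $(I-E_i)\Pi_Sq$, and (3) is maintained.

**Step 2: variance.** The new vectors have total squared norm
$$\|(I-Q)L_{q,S}\|^2+9\|QL_{q,S}\|^2\le9\|L_{q,S}\|^2.$$
If $q$ does not depend on attribute $i$, then $\langle L_{q,S},u\rangle=(I-E_i)\Pi_Sq=0$. In that case $QL_{q,S}=0$, and the variance is unchanged. So the factor 9 is paid at most $\ell$ times.

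**Step 3: privacy cost.** Since $\alpha$ is orthogonal to $\bar\phi$ and $u$, at every record we have
$$\tfrac13\|\phi\|^2+\tfrac23\|E_i\phi\|^2-\|\phi'_S\|^2-\|\phi'_{S\cup\{i\}}\|^2=\tfrac23\|\bar\phi+u/2\|^2\ge0 .$$
Let $f(x)=\sum_S\|\phi_S(x)\|^2$ before the stage. By Jensen's inequality, the same sum after the stage is at most $\frac13f+\frac23E_if\le\max f$.

**Step 4: tightness.** Take the single query $q(x)=\prod_{i\le\ell}(1-2\cdot\mathbf 1[x_i=1])$ on $[d]^\ell$. Measuring it directly gives $\mathrm{OPT}\le1$. A mechanism that respects residual spaces satisfies $q_{\Rightarrow S}=\langle L_{q,S},\phi_S\rangle$. At privacy cost at most 1, evaluating at $x=(1,\dots,1)$ gives
$$\|L_q\|\ge\sum_S|q_{\Rightarrow S}(x)|=\big((1-\tfrac2d)+(2-\tfrac2d)\big)^\ell .$$
Square and let $d\to\infty$. ∎

The query in Step 4 is easy for other mechanisms of width $\ell$. Theorem 1 shows that, on other workloads, nearly the same loss affects all of them.

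Theorem 2 does not give a guarantee for QuerySmasher itself, because it uses the joint privacy cost of the blocks. The familiar benefit of parallel composition shows why this matters.

**Example 2.** Let $x_0\in[d]$ and $x_1,\dots,x_d\in\{\pm1\}$, and take $q_r=\mathbf 1[x_0=r]\,x_r$ for $r\in[d]$. Direct measurement has privacy cost 1 and error $d$. The component of $q_r$ in $\mathrm{Resid}_{\{0,r\}}$ has maximum absolute value $1-1/d$. A splittable residual mechanism gives these components budgets with $\sum_r\beta_r\le1$. Its error is therefore at least $\sum_r(1-1/d)^2/\beta_r\ge(d-1)^2$.

For cells, the base drops to 4, matching Corollary 1(b).

**Proposition 1.** *Every weighted workload $W$ of $\ell$-way cells satisfies $\mathrm{OPT}_\ell(W)\le4^\ell\,\mathrm{OPT}(W)$.*

*Proof.* Merge repeated cells. Consider a mechanism of privacy cost at most 1 that answers each unweighted cell $q$ with variance $V_q=\|L_q\|^2$. It suffices to show that the strategy queries $q/(2^\ell\sqrt{V_q})$ have privacy cost at most 1.

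Fix $x$, and choose $y$ with $y_i\ne x_i$ for all $i$. Restrict $\phi$ to the Boolean cube $\prod_i\{x_i,y_i\}$, and let $\hat\phi(S)$ be its Fourier coefficients. For each $S$, at most one cell $q$ on $S$ has $q(x)=1$. That cell satisfies $|\langle L_q,\hat\phi(S)\rangle|=2^{-|S|}$. By Cauchy–Schwarz and Parseval's identity,
$$\sum_q\frac{q(x)^2}{4^\ell V_q}\le\sum_S\|\hat\phi(S)\|^2\le1.\qquad∎$$

## 8 Conclusions and Future Work

Fix $t\ge\ell\ge2$. Over all $\ell$-way workloads, numbers of attributes, and domain sizes, we have shown that
$$\frac{9^\ell}{80\ell}\ \le\ \sup_W\frac{\mathrm{OPT}_t(W)}{\mathrm{OPT}(W)}\ \le\ \sup_W\frac{\mathrm{OPT}_{\rm res}(W)}{\mathrm{OPT}(W)}\ =\ 9^\ell .$$
Joint privacy accounting removes the domain size from the worst-case ratio of the residual decomposition. Beyond that, other decompositions and larger pieces of any fixed width can improve this ratio by at most $O(\ell)$.

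The remaining factor $O(\ell)$ is open, as is the exact base for binary attributes. We also do not know whether the separation persists up to width $k^{1-o(1)}$, or how large it can be at practical schema sizes.

## Appendix A: Proofs from Section 6

### A.1 Proof of Lemma 1

In Steps 1 and 2, fix an arbitrary record $x$ and draw one random test.

**Step 1: the remainder.** Given $(\theta,\pi)$, the values $x_{(i,v_i)}$ are independent. The law $\mu_i$ of the $i$th value depends only on $\theta\circ\pi_i$. For a pattern $a$, let $p_i=\mu_i(a\circ\pi_i)$, which is the conditional mean of $\xi_i$. Define
$$R_a=\sum_{|B|>j}\ \prod_{i\in B}\big(-2(\xi_i-p_i)\big)\prod_{i\notin B}(1-2p_i).$$
This is the part of degree above $j$ in the expansion of $\prod_i(1-2\xi_i)$ around $p=(p_1,\dots,p_\ell)$. Therefore
$$q_{e,a}(x)=R_a+\sum_{|B|\le j}c_B(p)\,\xi^B,\tag{4}$$
where the polynomials $c_B$ depend only on $F$ and $j$. We claim that, for large $s_0$,
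$$\mathbb E\sum_aR_a^2\le\Phi+\tau.\tag{5}$$

The terms of $R_a$ are conditionally orthogonal. Put $r_i=4p_i(1-p_i)$. Since $(1-2p_i)^2=1-r_i$,
$$\mathbb E[R_a^2\mid\theta,\pi]=\sum_{|B|>j}\prod_{i\in B}r_i\prod_{i\notin B}(1-r_i).$$

To interpret this sum, form random lists $\Lambda_i\subseteq[b]^s$. Given $(\theta,\pi)$, put each $y$ in each $\Lambda_i$ independently with probability $4\mu_i(y)(1-\mu_i(y))$. Call $a$ *supported* if $a\circ\pi_i\in\Lambda_i$ for more than $j$ positions. If $Z$ counts the supported patterns, then $\mathbb E\sum_aR_a^2=\mathbb EZ$.

Conditionally, $|\Lambda_i|$ has mean and variance at most 4. By (S1), a supported pattern is determined by the list entries that it matches. Thus $Z\le\prod_i(1+|\Lambda_i|)$, and $\mathbb EZ^2\le29^\ell$.

Read an entry $y\in\Lambda_i$ as the coloring $y\circ\pi_i^{-1}$ of $U_i$. Two entries, possibly from the same list, *clash* if they agree on the core but disagree on another common slot.

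Suppose there is no clash, and let $a,a'$ be supported patterns that agree on the core. By (S1), each slot is held by an entry matching $a$ and by an entry matching $a'$. These entries agree on the core, hence on that slot, and so $a=a'$. It follows that no entry matches two supported patterns. In this case $Z\le\sum_i|\Lambda_i|/(j+1)$, and the right side has mean at most $\Phi$.

It remains to bound the probability of a clash. Fix positions $i,i'$, possibly equal, and let $\sigma$ permute $U_i\cap U_{i'}$ while fixing all other slots. The map
$$(\theta,\pi_i,\pi_{i'})\mapsto(\theta\circ\sigma^{-1},\ \sigma\circ\pi_i,\ \sigma\circ\pi_{i'})$$
preserves the distribution and leaves $\theta\circ\pi_i$ and $\theta\circ\pi_{i'}$ unchanged. We may therefore apply a uniformly random $\sigma$ while holding the two lists fixed.

If two entries disagree on a set $\Delta$ of common slots, this moves their disagreements to $\sigma(\Delta)$. When $\Delta$ is nonempty, $\sigma(\Delta)$ avoids the core with probability at most $M/s_0$. The expected number of pairs of distinct entries from these lists is at most 16. So a clash has probability at most $16\ell^2M/s_0$. By Cauchy–Schwarz,
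$$\mathbb EZ\le\Phi+\big(29^\ell\cdot16\ell^2M/s_0\big)^{1/2}.$$
This proves (5) for a choice of $s_0$ that does not depend on $b$, $D$, $K$, or $x$.

**Step 2: smoothing the coefficients.** For a function on a Boolean cube, the total influence [14] is
$$\operatorname{Inf}(f)=\sum_S|S|\,\hat f(S)^2=\tfrac14\sum_r\mathbb E\big(f(\theta)-f(\theta^{\oplus r})\big)^2,$$
where $\theta^{\oplus r}$ is $\theta$ with bit $r$ flipped.

Fix $a$ and $\pi$, and view $p_i$ as a function of $\theta\in\{0,1\}^{NK}$. It is obtained from an indicator function by $D$ resampling steps. Each step multiplies the Fourier coefficients of degree $l$ by $1-l/(sK)$. Hence
$$\operatorname{Inf}(p_i)\le\max_{l\ge0}\ l\,e^{-2lD/(sK)}\le sK/D.$$

Each $c_B$ is Lipschitz on $[0,1]^\ell$. The second formula for influence then gives $\operatorname{Inf}(c_B(p))\le C_\ell\,sK/D$, where $C_\ell$ depends only on $\ell$.

Choose $\gamma>0$ so that the number $\nu$ of characters of degree at most $\gamma K$ on $NK$ bits is at most $n^{1/10}$. Let $\tilde c_B(\theta)$ be the truncation of $c_B(p)$ to those degrees. It depends on $x$, $a$, and $\pi$, and satisfies
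$$\mathbb E_\theta\big(c_B(p)-\tilde c_B\big)^2\le\frac{C_\ell\,s}{\gamma D},\qquad\max_\theta|\tilde c_B|=O(\sqrt\nu).$$
The second bound follows from Cauchy–Schwarz and Parseval's identity.

Define
$$\tilde q_{e,a}(x)=\sum_{|B|\le j}\tilde c_B(\theta)\,\xi^B,\qquad X_e(x)=\sum_a\big(q_{e,a}(x)-\tilde q_{e,a}(x)\big)^2 .$$
By (4), (5), and the triangle inequality,
$$\big(\mathbb EX_e(x)\big)^{1/2}\le\sqrt{\Phi+\tau}+2^\ell\sqrt{b^NC_\ell\,s/(\gamma D)}.$$
Choose $D$ so that $\mathbb EX_e(x)\le\Phi+2\tau$. Also, $0\le X_e(x)\le O(\nu)$ uniformly in $x$ and $e$.

**Step 3: one subspace for all records.** By Hoeffding's inequality, the average of $X_e(x)$ over the $m$ sampled tests exceeds $\Phi+3\tau$ with probability at most
$$\exp(-\Omega(m/\nu^2))\le\exp(-\Omega(n^{N-0.7})).$$
There are $d^k=\exp(O(n^{N-1}))$ records. So, with probability $1-o(1)$,
$$\sum_eX_e(x)\le(\Phi+3\tau)\,m\quad\text{for every record }x.\tag{6}$$
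Discarding tests can only decrease this sum.

Let $\mathcal L\subseteq\mathbb R^W$ be spanned by the vectors
$$(e,a)\ \mapsto\ \mathbf 1\big[a=a^*,\ \pi=\pi^*,\ (v_i)_{i\in J}=v^*\big]\,\chi(\theta).$$
Here $a^*,\pi^*,v^*$ are arbitrary, $|J|=j$, and $\chi$ is a character of degree at most $\gamma K$. This space does not depend on $x$.

For fixed $x$ and $B\subseteq J$, the monomial $\xi^B$ is determined by $a$, $\pi$, and $(v_i)_{i\in J}$. Hence $(\tilde q_{e,a}(x))_{e,a}\in\mathcal L$ for every $x$.

By (S2), the tuples $\theta\circ\pi_i$ for $i\in J$ omit one base point. For fixed $\pi$, the tuple $(v_i)_{i\in J}$ therefore takes at most $n^{N-1}(sK+1)^{Dj}$ values. Consequently,
$$\dim\mathcal L=O\big(\nu\,n^{N-1}K^{Dj}\big)=o(m).$$

**Step 4: the mechanism.** Measure the coordinates of $w$ in an orthonormal basis of $\mathcal L$, scaled to privacy cost at most $\tau$. Since $\|w(x)\|^2=O(m)$, this contributes error $O(m\dim\mathcal L)=o(m^2)$.

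Measure the coordinates in $\mathcal L^\perp$ at privacy cost at most $1-\tau$. There are at most $mb^N$ of them, and by (6) their squared norm is at most $(\Phi+3\tau)m$. Therefore
$$\mathrm{OPT}(W)\le\frac{\Phi+3\tau}{1-\tau}\,m^2b^N+o(m^2)\le(1+3\tau)\,\Phi\,m^2b^N$$
for large $K$, using $\Phi\ge4$ and $\tau<1/11$. ∎

### A.2 Proof of Lemma 3

**Step 1: two local Gaussian laws.** For $0<\rho<1$, define a matrix indexed by $\Omega$:
$$\kappa(\omega,\omega')=\rho^{1+\operatorname{dist}(\omega,\omega')}+(1-\rho)\,\mathbf 1[\omega=\omega'].$$
The matrix $(\rho^{\operatorname{dist}(\omega,\omega')})$ is a Kronecker power of a positive definite $2\times2$ matrix. Thus $\kappa\succeq(1-\rho)I$, and $\kappa$ has unit diagonal.

Draw $\Gamma\sim N(0,\kappa)$. Divide $\mathbb R$ into $b$ intervals of equal standard normal probability, and let $z(\omega)\in[b]$ be the interval containing $\Gamma(\omega)$. Define a record by $x^z_{(i,v)}=z\circ v$, and let $P$ be its distribution.

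Obtain $\tilde\kappa$ from $\kappa$ by setting entries at distance greater than $cK$ to zero. Put
$$T=st+2N,\qquad\eta=\frac{T\rho^{cK}}{1-\rho},\qquad A=(bst)^N .$$
Since $t=O(2^{\delta sK})$, any $\delta$ with $\delta s(N+1)<c\log_2(1/\rho)$ gives $A\eta\to0$. Take $K$ large enough that $\eta\le1/2$, $t\ge\ell$, and $D<cK$.

For a set $V$ of at most $T$ points, let $\kappa_V$ and $\tilde\kappa_V$ be the principal submatrices. Then
$$\big\|\kappa_V^{-1/2}(\tilde\kappa_V-\kappa_V)\kappa_V^{-1/2}\big\|_F\le\eta ,\tag{7}$$
so $\tilde\kappa_V$ is positive definite.

For a function $f$ of the colors on $V$, let $\tilde{\mathbb E}f$ be its mean when $\Gamma_V\sim N(0,\tilde\kappa_V)$. These laws have consistent marginals, so the value does not depend on the choice of $V$. Under them, a point more than $cK$ from all other points involved has an independent uniform color.

Let $\zeta_r$ be the eigenvalues of the matrix in (7). Diagonalizing it reduces the chi-squared divergence of $N(0,\tilde\kappa_V)$ from $N(0,\kappa_V)$ to one-dimensional integrals. They give
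$$1+\chi^2=\prod_r(1-\zeta_r^2)^{-1/2}\le(1-\eta^2)^{-1/2}\le1+\eta^2 .$$
By Cauchy–Schwarz,
$$|\tilde{\mathbb E}f-\mathbb Ef|\le\eta\,(\mathbb Ef^2)^{1/2}.\tag{8}$$

**Step 2: the functionals and their norm.** For a kept test $e$ and a pattern $a$, set
$$\psi_{e,a}=b^{N/2}\prod_{u\in U}\Big(\mathbf 1[z(\theta_u)=a_u]-\frac1b\Big),\qquad Y_{e,a}(g)=\sum_{|S|\le t}\tilde{\mathbb E}\big[\psi_{e,a}\,g_{\Rightarrow S}(x^z)\big].$$
This is linear in $g$, and $|\psi_{e,a}|\le b^{N/2}$.

Let $g$ be $t$-way. Then $g(x^z)$ and all its residual components depend on a common set $V$ of at most $st$ points. Hence $Y_{e,a}(g)=\tilde{\mathbb E}[\psi_{e,a}\,g(x^z)]$.

Call $e$ *covered* if each of its base points is within $cK$ of $V$. If $e$ is not covered, then by (K1) one factor of $\psi_{e,a}$ is independent of everything else and has mean zero. So $Y_{e,a}(g)=0$.

To each covered test, assign a tuple in $V^U$ whose points are within $cK$ of the respective base points. By (K2), different tests receive different tuples. Thus at most $A$ pairs $(e,a)$ have $e$ covered.

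Conditions (K1) and (K2) also give
$$\tilde{\mathbb E}[\psi_{e,a}\psi_{e',a'}]=\mathbf 1[e=e']\prod_{u\in U}\Big(\mathbf 1[a_u=a'_u]-\frac1b\Big).$$
This matrix is an orthogonal projection. By (8), the true Gram matrix of the $\psi_{e,a}$ with $e$ covered has norm at most $1+A\eta b^N$. Therefore
$$\sum_{e\text{ covered},\,a}\mathbb E[\psi_{e,a}\,g(x^z)]^2\le(1+A\eta b^N)\,\mathbb E_P[g^2].$$
Applying (8) once more, now to $\psi_{e,a}\,g(x^z)$, we obtain
$$\Big(\sum_{e,a}Y_{e,a}(g)^2\Big)^{1/2}\le\Big(\sqrt{1+A\eta b^N}+\sqrt A\,\eta\,b^{N/2}\Big)\big(\mathbb E_P[g^2]\big)^{1/2}.$$
This is (2) with $\lambda=1+o(1)$.

**Step 3: the matrix $G$.** On $x^z$, the query $q_{e',a'}$ depends only on points within distance $D$ of the base points of $e'$. If $e\ne e'$, then (K1), (K2), and $D<cK$ give $Y_{e,a}(q_{e',a'})=0$. So $G$ is block diagonal. Its blocks have size $b^N$ and entries of magnitude at most $2^\ell b^{N/2}$. Hence $\|G\|\le2^\ell b^{3N/2}$.

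For a diagonal entry, consider a monomial $\xi^B$ with $|B|\le j$, and choose $J\supseteq B$ of size $j$. By (S2) and (K1), all points read by $\xi^B$ are more than $cK$ from the base point $\theta_J$. Thus $\tilde{\mathbb E}[\psi_{e,a}\xi^B]=0$. Since $F-h$ has degree at most $j$,
$$Y_{e,a}(q_{e,a})=\tilde{\mathbb E}[\psi_{e,a}\,h(\xi)].$$

Let $\mathcal E$ be the event that $z\circ v_i=z\circ\theta\circ\pi_i$ for all $i$. It compares $\ell s$ pairs of standard normal variables, each with correlation at least $\rho^{D+1}$ under $\tilde\kappa$. Its failure probability therefore tends to zero as $\rho\to1$, uniformly in $K$ and $e$.

The polynomial $h$ vanishes unless more than $j$ of the $\xi_i$ equal 1. On $\mathcal E$, property (S1) shows that this happens exactly when $z\circ\theta=a$, and then every $\xi_i$ equals 1. So on $\mathcal E$ we have $h(\xi)=H\cdot\mathbf 1[z\circ\theta=a]$. By (K1) and $b\ge N/\tau$,
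$$\tilde{\mathbb E}\big[\psi_{e,a}\,\mathbf 1[z\circ\theta=a]\big]=(1-1/b)^N\,b^{-N/2}\ge(1-\tau)\,b^{-N/2}.$$

The functions $\psi_{e,a}$ and $h$ are bounded independently of $\rho$ and $K$. We can thus fix $\rho<1$, before choosing $\delta$, so that failure of $\mathcal E$ changes $Y_{e,a}(q_{e,a})/H$ by at most $\tau b^{-N/2}$. This proves the bound on the diagonal. ∎

### A.3 Proof of Corollary 1

**Part (a).** The integer $i^*=\lfloor2(\ell+1)/3\rfloor$ is a mode of the binomial distribution $\mathrm{Bin}(\ell,2/3)$. It satisfies $\max\{2,2\ell/3\}\le i^*\le\ell$. Let $p^*=\binom{\ell}{i^*}2^{i^*}/3^\ell$ be its probability.

Adding an independent uniform variable on $[0,1]$ to the binomial gives a density bounded by $p^*$. Any such density has variance at least $1/(12p^{*2})$. The variance here is $2\ell/9+1/12$, so $p^{*2}\ge1/(1+8\ell/3)$.

Now $|H_{i^*-1}-H_{i^*}|=3^\ell p^*$, so some $j\in\{i^*-1,i^*\}$ has $|H_j|\ge3^\ell p^*/2$. Since $H_\ell=0$, this $j$ satisfies $1\le j<\ell$. It also satisfies $j+1\ge2\ell/3$. Therefore
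$$\frac{j+1}{4\ell}H_j^2\ge\frac{9^\ell}{24+64\ell}\ge\frac{9^\ell}{76\ell}.$$
Take $\varepsilon=1/20$.

**Part (b).** For $j=\ell-1$, we have $H_j^2=4^\ell$ and $(j+1)/(4\ell)=1/4$.

**Part (c).** Start from the workload $W_0$ of two-way cells with $\varepsilon=1/4$. Write $k_0,d_0,\delta_0$ for its parameters, and let $t=\lfloor k_0^{\delta_0}\rfloor$. The calculation in Section 6.4 shows that its certificate satisfies
$$(\operatorname{tr}G)^2/\lambda^2\ge3\,\mathrm{OPT}(W_0).$$

Put $C=2\log_2d_0$ and $r=\lfloor\ell/C\rfloor$. On $r$ disjoint copies of the attributes, let $W$ consist of all products $q_1\otimes\dots\otimes q_r$ with each $q_i\in W_0$. Up to a common scale, these are cells. Taking Kronecker products of mechanisms gives $\mathrm{OPT}(W)\le\mathrm{OPT}(W_0)^r$.

Use the distribution $P^{\otimes r}$ and the functionals $Y_{q_1}\otimes\dots\otimes Y_{q_r}$. A $t$-way query uses at most $t$ attributes from each copy. For a fixed attribute set, (2) is an inequality between positive semidefinite forms, and such inequalities are preserved by tensor products. We thus get a $(t,\lambda^r)$-certificate with matrix $G^{\otimes r}$. Lemma 2 with $p=0$ gives $\mathrm{OPT}_t(W)\ge3^r\,\mathrm{OPT}(W)$.

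Finally, $d_0$ is a power of two, so each attribute can be replaced by $\log_2d_0$ bits. The queries become cells on $Cr\le\ell$ bits, and a query on $t$ bits uses at most $t$ of the original attributes. There are $k=rk_0\log_2d_0$ bits in total, and $t\ge k^{\delta_0/2}$ for large $k_0$. Take $\delta=\delta_0/2$. ∎
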